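\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{te}{Theorem}
\newtheorem{lema}{Lemma}
\begin{document}
\title{Reliable Memories from Unreliable Components at Every Adversarial Register Failure Fraction Below $1/4$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Memories made of one-bit registers and two-input gates, joined by reliable wires, are studied under adversarial transient failures. Chilappagari and Vasic proved that a small constant fraction of failures can be tolerated with bounded redundancy. It is shown here that, for each fixed $\xi>0$ and every $0<\eta\le 1/4$, there are arbitrarily large memories that keep their data forever when a fraction $1/4-\eta$ of the registers and a fraction $\Omega(\eta^{1+\xi})$ of the gates fail in every cycle. The redundancy, gates included, is $O(\eta^{-2-\xi})$. A converse shows that the threshold $1/4$ is optimal, and that both exponents are optimal up to $\xi$ as $\eta\to0$. The wiring is obtained by the probabilistic method. The implied constants depend only on $\xi$, but they are very large.
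\end{abstract}

\section{Introduction}
A memory whose cells flip at a constant rate must be refreshed continually, and the refreshing circuit is usually made in the same unreliable technology as the cells. Two questions arise: how many failures can such a system survive, and how much hardware does it need? We address both for transient failures whose locations are chosen by an adversary.

The study of faulty circuits goes back to von Neumann \cite{vn}. Taylor \cite{taylor} and Kuznetsov \cite{kuz} used low-density parity-check (LDPC) codes to obtain memories of bounded redundancy under independent failures. Chilappagari and Vasic \cite{cv} treated adversarial failures by means of the parallel bit flipping algorithm of Sipser and Spielman \cite{ss}. Their main theorem says that a memory built on a $(\gamma,\rho,\alpha,(3/4+\epsilon)\gamma)$ expander never fails if
\begin{equation}\label{old}
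\alpha_m+\gamma(\rho-2)\alpha_\oplus+\alpha_\gamma<2\epsilon(1+4\epsilon)\alpha ,
\end{equation}
where $\alpha_m,\alpha_\oplus,\alpha_\gamma$ are the fractions of registers, XOR gates and majority gates failing in a cycle. For long codes of positive design rate the right side is below $0.03$ (Section \ref{bounds}). They asked how large the failure rates can be made. Later work treated faulty message passing \cite{var1}, upper bounds on storage capacity under random noise \cite{var2,ncv}, and data-dependent gate failures \cite{biv}. The decoding radius of expander codes with reliable gates was increased in \cite{vid,cclo}. For general computation on $N$ wires, Anshu \textit{et al.} \cite{anshu} tolerate $N^{1-o(1)}$ adversarial errors per step.

The closest results near the error fraction $1/4$ assume a reliable decoder. The linear time binary codes of Guruswami and Indyk \cite{gi05}, suggested for memories in \cite{cv}, correct a fraction $1/4-\eta$ of errors at rate of order $\eta^3$. Rate of order $\eta^2$ is attained with polynomial time decoding in \cite{gi04} and with near-linear time decoding in \cite{hrw}. Ta-Shma's explicit codes \cite{ts} have rate $\eta^{2+o(1)}$ and are decodable in near-linear time for fixed $\eta$ \cite{jst}. A memory needs more. Its circuit must have linear size, the dependence of that size on $\eta$ is part of the redundancy, and a linear number of its gates are faulty.

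We raise the tolerable fraction of register failures to $\alpha_m=1/4-\eta$. For any fixed $\xi>0$, our memory has redundancy $O(\eta^{-2-\xi})$ and also tolerates the failure of a fraction $\Omega(\eta^{1+\xi})$ of its gates. Conversely, every family of memories storing an unbounded number of bits has $\eta\ge0$, tolerates at most a fraction $4\eta$ of gate failures, and has redundancy $\Omega(\eta^{-2}/\log(1/\eta))$. Unlike \cite{cv}, we do not store the expander codeword itself, but a further encoding of it. The encoding is not explicit, and the result is of asymptotic interest.

The construction draws on several known ideas: distance amplification by grouping bits \cite{abnnr}, independent random inner maps \cite{thom}, list decoding as a route to half the distance \cite{gi04}, the Parseval bound on Hadamard lists associated with \cite{gl}, and selection from a list by a hash \cite{gur}. We also use Forney's reliability thresholds \cite{forney}, the pairwise cancellation in the Boyer--Moore majority vote \cite{bm}, and von Neumann's bundles of wires \cite{vn}. Our contribution is to combine them in a decoder that cancels contradictory local estimates and in which every gate failure has a limited effect.

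Section \ref{system} describes the model and the architecture. Section \ref{analysis} proves the main theorem. Section \ref{bounds} gives the converse and the comparison with (\ref{old}). Section \ref{indep} treats independent failures, and Section \ref{disc} lists open problems.

\section{The System Description}\label{system}
\subsection{Definitions}
A \textit{memory} consists of $n$ one-bit registers and an acyclic correcting circuit of $G$ gates, each computing a Boolean function of two bits. The circuit reads the registers, and each register is reloaded from a fixed gate or register. As in \cite{cv}, wires and fan-out are reliable and are not counted. Initially the registers hold an encoding of a $k$-bit message. The \textit{redundancy} is $R=(n+G)/k$.

In each \textit{cycle} an adversary, who knows the circuit and the contents, first flips at most $\alpha_m n$ registers. The circuit is then evaluated, with the outputs of at most $\alpha_g G$ gates of the adversary's choice flipped, and the registers are reloaded. The memory \textit{tolerates} $(\alpha_m,\alpha_g)$ if a reliable decoder can recover the message from the contents at every time, whatever the adversary does. For our architecture this will be the nearest codeword decoder.

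We write $[r]=\{1,\dots,r\}$ and $x^+=\max(x,0)$. The \textit{density} of a subset is its size divided by that of the ambient set.

\subsection{Expander Codes and Sorting Networks}
A Tanner graph with $n_0$ variables of degree $\gamma$ and checks of degree $\rho$ is a $(\gamma,\rho,\alpha,\kappa)$ expander if every set $V$ of at most $\alpha n_0$ variables has at least $\kappa|V|$ neighbors. If $\kappa=(3/4+\epsilon)\gamma$, one round of parallel bit flipping turns $s<\alpha(1+4\epsilon)n_0/2$ errors into at most $(1-4\epsilon)s$ errors \cite[Theorem 11]{ss}. Random regular graphs provide $(24,48,\alpha,21)$ expanders for an absolute constant $\alpha>0$ and all large even $n_0$ \cite{ss,bur}. Three rounds with $\epsilon=1/8$ give the following.

\begin{lema}[\cite{ss}]\label{flip}
There is an absolute constant $0<\alpha_0<1$ such that, for all large even $n_0$, there are a linear code $\mathcal C\subseteq\{0,1\}^{n_0}$ of dimension at least $n_0/2$ and a \textit{flipping circuit} with these properties. The circuit has $O(n_0)$ gates, and each input and each gate influences $O(1)$ outputs. It maps any word at distance $s\le\alpha_0n_0$ from $z\in\mathcal C$ to a word at distance at most $s/8$ from $z$.
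\end{lema}
Codewords are fixed by this circuit, so $\mathcal C$ has minimum distance greater than $\alpha_0n_0$.

A \textit{comparator} maps $(u,v)$ to $(u\vee v,u\wedge v)$. We say that it \textit{exchanges} its inputs when $(u,v)=(0,1)$. Batcher's network \cite{batcher} sorts $r$ bits, ones first, with $O(r\log^2r)$ comparators. All sorting below is done by such networks.

\begin{lema}\label{sort}
If $s$ inputs of a sorting network are changed and $f$ of its gates fail, then at most $s+f$ outputs change.
\end{lema}
\begin{IEEEproof}
A working comparator does not increase the Hamming distance between two pairs of bits. A failed gate adds at most one to this distance.
\end{IEEEproof}

\subsection{The Stored Code}
Fix $0<\xi\le1$ and $0<\eta\le1/4$. From now on, implied constants may depend on $\xi$ but not on $\eta$ or $n_0$. Define the constants
\[
\delta=\alpha_0/16,\qquad m=\lceil 200/(\delta\xi)\rceil,\qquad \beta=e^{-m^2},\qquad t_0=\lceil144/\beta\rceil .
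\]
Two further constants, an integer $d_0$ and $C\ge8/\delta$, are chosen in Lemma \ref{design}. The parameters that depend on $\eta$ are
\begin{gather*}
\sigma=\frac\eta4,\qquad t=\max\left\{t_0,\left\lceil\frac{8\ln(6/\sigma)}{\delta m}\right\rceil\right\},\qquad d=\lceil Ct^2/\sigma\rceil,\\
b=16t+\lceil\log_2(6/\sigma)\rceil,\qquad q=mt_0+b,\qquad Q=2^q .
\end{gather*}
Since $34\cdot8\ln2<200$, we have
\begin{equation}\label{par}
e^{-\delta mt/8}\le\sigma/6,\qquad \log(1/\sigma)=O(t),\qquad 2^{34t}=O(\eta^{-\xi}).
\end{equation}

There are $K=d_0n_0$ \textit{groups}. A group $g$ carries a tuple $(g_1,\dots,g_m)\in[n_0]^m$, and every position occurs exactly $d_0$ times in each coordinate. There are $N=dK$ \textit{blocks}. A block $B$ carries a tuple $(B_1,\dots,B_t)$ of groups, and every group occurs exactly $d$ times in each coordinate. With $\Sigma=\{0,1\}^m$, each block also carries a linear map $h_B:\Sigma^t\to\{0,1\}^b$.

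The message is a codeword $z\in\mathcal C$. Put $z_g=(z_{g_1},\dots,z_{g_m})\in\Sigma$ and $z_B=(z_{B_1},\dots,z_{B_t})\in\Sigma^t$. The \textit{label} of block $B$ is
\[
s_B=(z_{B_1},\dots,z_{B_{t_0}},h_B(z_B))\in\{0,1\}^q .
\]
The block has $Q$ registers, which hold the Hadamard encoding of its label: register $(B,u)$, for $u\in\{0,1\}^q$, holds $\langle u,s_B\rangle \bmod 2$. Thus $n=NQ$. We denote the stored word by $x(z)$.

A \textit{node} is a triple $(j,i,p)\in[t]\times[m]\times[n_0]$. Block $B$ \textit{visits} this node if $(B_j)_i=p$. Each node is visited by $d_0d$ blocks.

A \textit{candidate} for $t$ given subsets of $\Sigma$ is a tuple $a\in\Sigma^t$ such that $a_j$ lies in the $j$th subset for all but at most $t/m$ indices $j$. If the subsets have size at most $2^{14}$, there are at most $2^t\cdot2^t\cdot2^{14t}=2^{16t}$ candidates. Indeed, one chooses the exceptional indices, the symbols at those indices, and the ranks of the other symbols in their subsets.

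\subsection{The Correcting Circuit}
Let $y$ be the current contents. The circuit creates $Q/4$ \textit{tokens} for each block. A token is a set of wires carrying a bit (\textit{alive} or \textit{dead}) and an estimate of the block's data. It visits the same nodes as its block, so each node is visited by
\[
M=d_0dQ/4=n/(4n_0)
\]
tokens. Put $w=\lfloor\delta\sigma M/4\rfloor$. Since $\sigma M\ge C\ge 8/\delta$, we have $w\ge\delta\sigma M/8$.

\textbf{Step 1 (labels).} For each block $B$ and each unit vector $e_i$, $i\in[q]$, compute $y_{B,u}\oplus y_{B,u\oplus e_i}$ for the $Q/2$ unordered pairs $\{u,u\oplus e_i\}$, and sort these bits. Token $\theta\in[Q/4]$ reads positions $\theta$ and $Q/2+1-\theta$ of each of the $q$ sorted strings. It is alive if the two bits agree in every string. Its label consists of the $q$ bits at position $\theta$.

\textbf{Step 2 (lists).} For each $B$ and $j\le t_0$, divide the registers of $B$ into $Q/2^m$ \textit{cells} by fixing all coordinates of $u$ except the $m$ that multiply $z_{B_j}$. These cells belong to the group $B_j$. A cell with contents $Y:\Sigma\to\{0,1\}$ \textit{nominates} $a\in\Sigma$ if
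\[
\Bigl|2^{-m}\sum_{v\in\Sigma}(-1)^{Y(v)+\langle v,a\rangle}\Bigr|\ge 1/8 .
\]
Each cell has its own circuit of constant size for this purpose. Each group has $T=t_0dQ/2^m$ cells, a multiple of $256$. For every group $g$ and every $a\in\Sigma$, sort the $T$ bits that indicate whether the cells of $g$ nominate $a$.

There are $tdQ/4$ pairs consisting of a token, of a block $B$ say, and an index $j\in[t]$ with $B_j=g$. Assign these pairs as evenly as possible to the positions $r$ with $T/256<r\le T/128$. Each position receives $O(t)$ pairs. The token's $j$th \textit{list} is the set of all $a$ whose sorted string has a one at the assigned position.

\textbf{Step 3 (views).} Using gates of its own, each token truncates its lists to their first $2^{14}$ members and runs through the candidates. Its \textit{view} is the first candidate $a$ for which $h_B(a)$ equals the last $b$ bits of the token's label, or zero if there is none.

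\textbf{Step 4 (cancellation).} There is one round for each pair $(j,i)\in[t]\times[m]$, in a fixed order. In that round the \textit{vote} of a token is bit $i$ of symbol $j$ of its view. Each node $(j,i,p)$ processes its $M$ tokens as follows.
\begin{itemize}
\item For $v=0,1$, sort the $M$ bits ``alive and votes $v$''. Mark an output position, in both networks, if both have a one there.
\item Pass the marks backward through both networks. For this purpose each comparator has a \textit{companion} circuit of constant size, which reads the comparator's inputs and swaps the two marks exactly when the comparator exchanges its inputs.
\item A token is alive after the round if it has an unmarked one at the input of either network. Its view is unchanged.
\item In a third network, sort $2M$ bits, to which a token contributes $vv$ if it entered the round alive with vote $v$, and $10$ otherwise. The middle $2w$ outputs are the \textit{report} of the node.
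\end{itemize}
Without failures, this kills equally many tokens of each vote until one side is exhausted.

\textbf{Step 5 (restoration).} Form an array with $n_0$ rows. Row $p$ consists of the reports of the $tm$ nodes $(j,i,p)$, each bit repeated $2\lceil M/w\rceil$ times. The row length $W$ is a multiple of $4$, and $4tmM\le W\le8tmM$. Repeat the following round $\lceil\log_2(4tm/\sigma)\rceil$ times, with new gates each time: sort every row, replace it by two copies of its middle half, and then apply the flipping circuit to every column.

\textbf{Step 6 (rewriting).} The correct value of register $(B,u)$ is a sum of some of the $tm$ bits of $z_B$. Compute it by gates private to that register, reading each bit $z_p$ from row $p$. A row receives at most $4tmM\le W$ requests, and each request is served by a different entry.

\subsection{Complexity and Redundancy}
By (\ref{par}), every sorting network has $2^{O(t)}$ inputs, and so uses $O(t^2)$ gates per input. All steps except Step 3 therefore use $t^{O(1)}n$ gates. In Step 3, the member of a list with a given rank is found with $O(1)$ gates, so each of the at most $2^{16t}$ candidate descriptions is processed with $t^{O(1)}$ gates. Hence
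\begin{equation}\label{size}
n\le G=O(2^{17t}n),\qquad n/n_0=d_0dQ=O(2^{17t}\sigma^{-2}).
\end{equation}
The map $z\mapsto x(z)$ will be shown to be injective. Thus $k\ge n_0/2$, and (\ref{par}) gives
\begin{equation}\label{red}
R=O(2^{34t}\sigma^{-2})=O(\eta^{-2-\xi}).
\end{equation}
The depth and the fan-out of the circuit are bounded independently of $k$.

\section{Analysis of the Memory System}\label{analysis}
We first choose the wiring. We then follow one evaluation of the circuit, and finally prove the main theorem by induction over the cycles.

\begin{lema}\label{design}
For suitable constants $d_0$ and $C$, the groups, the blocks and the maps $h_B$ can be chosen so that the following hold.
\begin{itemize}
\item[(a)] For every set $F$ of groups of density $\varphi\ge\beta$, at most $N/6$ blocks have $B_j\in F$ for fewer than $\varphi t_0/2$ indices $j\le t_0$.
\item[(b)] For every set $F$ of groups of density at most $\beta$, at most $\sigma N$ blocks have $B_j\in F$ for more than $t/m$ indices $j\le t$.
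\item[(c)] For every set $F$ of nodes of density at least $\delta$, at most $\sigma N$ blocks visit fewer than $\delta tm/4$ nodes of $F$.
\item[(d)] For every $z\in\mathcal C$ and every family of sets $\Lambda_g\subseteq\Sigma$ of size at most $2^{14}$, at most $\sigma N$ blocks have a candidate $a\ne z_B$ for $(\Lambda_{B_1},\dots,\Lambda_{B_t})$ with $h_B(a)=h_B(z_B)$.
\end{itemize}
\end{lema}
\begin{IEEEproof}
By Stirling's bounds, $rs$ independent uniform elements of $[s]$ take every value exactly $r$ times with probability
\begin{equation}\label{reg}
\frac{(rs)!}{(r!)^s s^{rs}}\ge(e\sqrt r)^{-s}.
\end{equation}
We sample independently and show that the probability of a bad outcome is smaller than the probability of exact regularity.

Choose all $g_i$ independently and uniformly. For $F'\subseteq[m]\times[n_0]$ of density $\varphi$, let $X_g$ count the indices $i$ with $(i,g_i)\in F'$. Then $\mathbb E e^{-X_g}\le e^{-(1-1/e)m\varphi}\le e^{-m\varphi/2}$. By Hoeffding's inequality \cite{hoef}, with deviation $e^{-m/2}$,
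\begin{equation}\label{mgf}
\frac1K\sum_g e^{-X_g}\le2e^{-m\varphi/2}
\end{equation}
fails with probability at most $\exp(-2d_0n_0e^{-m})$. For a large constant $d_0$,
\[
2^{mn_0}\exp(-2d_0n_0e^{-m})<(e\sqrt{d_0})^{-mn_0}.
\]
So some regular choice of groups satisfies (\ref{mgf}) for all $F'$. Fix it.

Now choose all $B_j$ and all linear maps $h_B$ independently and uniformly. Fix one instance of (a), (b), (c) or (d), and consider the probability that a given block is exceptional for it.

For (a), Chebyshev's inequality gives at most $4/(\varphi t_0)\le1/36$. For (b), the probability is at most $2^t\beta^{t/m}=2^te^{-mt}\le\sigma/6$. For (c), let $X$ be the number of nodes of $F$ that the block visits. Applying (\ref{mgf}) to each $j$ gives $\mathbb Ee^{-X}\le2^te^{-\delta mt/2}$. As $\delta m\ge8$,
\[
\Pr(X<\delta tm/4)\le2^te^{-\delta mt/4}\le e^{-\delta mt/8}\le\sigma/6 .
\]
For (d), a union bound over the candidates gives $2^{16t-b}\le\sigma/6$.

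If $N$ independent events each have probability at most $s/6$, more than $sN$ of them occur with probability at most $(e/6)^{sN}\le2^{-sN}$. The number of instances is at most $2^{K+1}+2^{tmn_0}+2^{n_0+2^mK}=2^{O(tK)}$. Since $\sigma<1/6$ and $\sigma N\ge Ct^2K$, some instance fails with probability at most $2^{O(tK)-Ct^2K}$. By (\ref{reg}), the blocks are regular with probability at least $(e\sqrt d)^{-tK}\ge2^{-O(t^2K)-tK\log_2C}$. The constants implied in these two bounds do not depend on $C$. For large $C$ the second probability exceeds the first.
\end{IEEEproof}

Fix such a wiring, and let $c>0$ be a sufficiently small constant depending only on $\xi$. In Lemmas \ref{views}--\ref{restore} we consider one evaluation of the circuit, in which $y$ differs from $x(z)$ in $E$ places and $f$ gates fail, where
\begin{equation}\label{hyp}
E\le(1/4-3\sigma)n,\qquad f\le c\sigma n/t .
\end{equation}
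An alive token of block $B$ is \textit{true} if its view is $z_B$, and \textit{false} otherwise. The \textit{balance} is the number of true tokens minus the number of false tokens.

\begin{lema}\label{views}
After Step 3 the balance is at least $2\sigma n-O(tf)$.
\end{lema}
\begin{IEEEproof}
Suppose first that no gate fails. Let block $B$ contain $E_B$ errors. In each string of Step 1, at most $E_B$ bits differ from the corresponding bit of $s_B$, and sorting moves them to one end. Every token $\theta>E_B$ is therefore alive with label $s_B$. An alive token with a wrong label reads two wrong bits in some string, which requires $E_B\ge Q/2+1-\theta$. So the alive tokens of $B$ with the right label outnumber those with a wrong label by at least
\[
(Q/4-E_B)^+-(E_B-Q/4)^+=Q/4-E_B .
\]
The sum over all blocks is $n/4-E\ge3\sigma n$.

Next consider Step 2. By Parseval's identity a cell nominates at most $64$ symbols. Let $\Lambda_g$ be the set of symbols nominated by more than $T/256$ cells of $g$. Then $|\Lambda_g|\le2^{14}$. Every list read from $g$ is contained in $\Lambda_g$ and contains all symbols with at least $T/128$ nominations.

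Let $F$ be the set of groups $g$ for which $z_g$ has fewer than $T/128$ nominations. We claim that its density $\varphi$ is less than $\beta$. As $E\le n/4$, at least $N/3$ blocks have $E_B\le3Q/8$. In such a block, for each $j\le t_0$, at least one seventh of the cells have error fraction at most $7/16$. An error-free cell holds $v\mapsto\langle v,z_{B_j}\rangle$ or its complement, so these cells nominate $z_{B_j}$. If $\varphi\ge\beta$, property (a) shows that the groups of $F$ receive at least
\[
\frac N6\cdot\frac{\varphi t_0}2\cdot\frac{Q}{7\cdot2^m}=\frac{|F|T}{84}
\]
correct nominations. This contradicts the definition of $F$ and proves the claim.

Apply (b) to $F$, and (d) to $z$ and $(\Lambda_g)$. Outside a set of at most $2\sigma N$ blocks, $z_B$ is a candidate for the lists of every token of $B$, and it is the only candidate with hash $h_B(z_B)$. In these blocks every alive token with the right label becomes true. The other blocks have at most $\sigma n/2$ tokens, each costing at most $2$ in the balance. The balance is thus at least $2\sigma n$.

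Finally, compare the faulty evaluation with this fault-free one. A failure in a token's own gates affects only that token. A failure in an XOR gate of Step 1 or in a cell circuit changes $O(1)$ inputs of sorting networks. By Lemma \ref{sort}, the total number of changed sorted outputs is $O(f)$. Each is read by $O(t)$ tokens, so $O(tf)$ tokens are affected.
\end{IEEEproof}

In Step 4, a single failure may change which tokens are killed in many places. It has little effect, however, on how many are killed.

\begin{lema}\label{cancel}
Suppose that $a_v$ alive tokens with vote $v$ enter a node $\nu$, and that $f_\nu$ of its gates fail. For each $v\in\{0,1\}$, the number of these $a_v$ tokens that are killed is $\min(a_0,a_1)\pm O(f_\nu)$. At most $f_\nu$ dead tokens become alive.
\end{lema}
\begin{IEEEproof}
Without failures, each of the first two networks has exactly $\min(a_0,a_1)$ marked ones at its output. By Lemma \ref{sort}, failures change this number by $O(f_\nu)$. If a comparator and its companion both work, the two pairs (bit, mark) at its inputs are a permutation of those at its outputs. Otherwise the numbers of marked ones on its two sides differ by at most $2$. So each network has $\min(a_0,a_1)\pm O(f_\nu)$ marked ones at its input.

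For all but $f_\nu$ tokens, the gates computing the token's two input bits and its new state all work. Such a token stays dead if it was dead. If it was alive with vote $v$, it is killed exactly when its one in network $v$ is marked.
\end{IEEEproof}

\begin{lema}\label{reports}
At most a fraction $2\delta$ of all report bits are wrong, where a bit reported by node $(j,i,p)$ is wrong if it differs from $z_p$.
\end{lema}
\begin{IEEEproof}
At a node $\nu=(j,i,p)$, every true token votes $z_p$, so every alive token with the other vote is false. By Lemma \ref{cancel}, at most $\min(a_0,a_1)+O(f_\nu)$ true tokens and at least $\min(a_0,a_1)-O(f_\nu)$ false tokens are killed. The node therefore lowers the balance by at most $O(f_\nu)$. Let $S$ be the set of tokens that are true throughout Step 4. At most $f$ tokens are ever revived, so Lemma \ref{views} and (\ref{hyp}) give, for small $c$,
\[
|S|\ge2\sigma n-O(tf)\ge\sigma n .
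\]

Let $F$ be the set of nodes visited by fewer than $2w$ members of $S$. Suppose its density is at least $\delta$. The blocks that are exceptional in (c) hold at most $\sigma n/4$ tokens. The members of $S$ then make at least
\[
\frac{3\sigma n}4\cdot\frac{\delta tm}4=\frac34\,\delta\sigma M\cdot tmn_0>2w\cdot tmn_0
\]
visits to $F$, which is impossible since there are $tmn_0$ nodes. So $F$ has density less than $\delta$.

Let $\nu=(j,i,p)\notin F$. At least $2w$ tokens with vote $z_p$ survive this node, and Lemma \ref{cancel} gives
\[
2w\le(a_{z_p}-a_{1-z_p})^++O(f_\nu).
\]
If $a_{z_p}-a_{1-z_p}<w$, then $w=O(f_\nu)$, and the whole report has only $O(f_\nu)$ bits. Otherwise at least $M+w$ of the $2M$ bits prescribed for the third network equal $z_p$. Its middle $2w$ outputs are then correct in the absence of failures, and Lemma \ref{sort} bounds the number of wrong ones by $O(f_\nu)$.

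The nodes outside $F$ thus report $O(f)$ wrong bits in all. There are $2wtmn_0\ge\delta\sigma ntm/16$ report bits, so for small $c$ this is at most a fraction $\delta$ of them. The nodes of $F$ contribute at most another fraction $\delta$.
\end{IEEEproof}

\begin{lema}\label{restore}
The output of the circuit differs from $x(z)$ in at most $\sigma n$ places.
\end{lema}
\begin{IEEEproof}
Let $X_r$ be the number of wrong entries of the array after $r$ rounds of Step 5. By Lemma \ref{reports}, $X_0\le2\delta n_0W=\alpha_0n_0W/8$.

Suppose that $X_r\le\alpha_0n_0W/4$, and consider a round without failures. A row with at most $W/4$ errors is error-free once it is sorted and replaced by copies of its middle half. There are at most $4X_r/W\le\alpha_0n_0$ other rows, and this bounds the number of errors in every column. By Lemma \ref{flip}, the round ends with at most $X_r/2$ errors. If $f_r$ gates fail in the round, Lemmas \ref{flip} and \ref{sort} show that $O(f_r)$ of its outputs change. Hence $X_{r+1}\le X_r/2+O(f_r)$.

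Since $n_0W\ge n$ and $c$ is small, induction gives
\[
X_r\le2^{-r}X_0+O(f)\le\alpha_0n_0W/4
\]
for all $r$. As $X_0\le n_0W\le2tmn$, the final array has at most $\sigma n/2+O(f)$ errors. In Step 6, each wrong entry and each failed gate affects at most one register. The total is at most $\sigma n/2+O(f)\le\sigma n$.
\end{IEEEproof}

These lemmas yield the main result.

\begin{te}\label{main}
For every $0<\xi\le1$ there is a constant $A$ with the following property. For every $0<\eta\le1/4$ and every sufficiently large $k$, there is a memory that stores at least $k$ bits, has redundancy at most $A\eta^{-2-\xi}$, and tolerates
\[
\alpha_m=\frac14-\eta,\qquad \alpha_g=\frac{\eta^{1+\xi}}A .
\]
At all times the stored codeword is the unique codeword nearest to the contents.
\end{te}
\begin{IEEEproof}
Take $n_0=2k$. We first show that the balls of radius $(1/4-3\sigma)n$ about the words $x(z)$, $z\in\mathcal C$, are disjoint. Suppose that $y$ lies in the balls of both $z$ and $z'$, and evaluate the circuit on $y$ without failures. By Lemma \ref{reports}, the reports disagree with each of $z$ and $z'$ in at most a fraction $2\delta$ of the bits. Every position has equally many report bits, so $z$ and $z'$ differ in at most $4\delta n_0<\alpha_0n_0$ places. Thus $z=z'$. In particular the encoding is injective, and (\ref{red}) bounds the redundancy.

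By (\ref{par}) and (\ref{size}), $tG/n=O(\eta^{-\xi})$. So $\alpha_gG\le c\sigma n/t$ when $A$ is large. Suppose that a cycle begins with at most $\sigma n$ errors, as the first one does. After the register failures there are at most
\[
\sigma n+(1/4-4\sigma)n=(1/4-3\sigma)n
\]
errors, so (\ref{hyp}) holds. By Lemma \ref{restore}, the next cycle again begins with at most $\sigma n$ errors. The contents therefore never leave the ball about $x(z)$, and the theorem follows.
\end{IEEEproof}

The two factors $1/\eta$ in the redundancy have separate origins. Cancellation may leave true tokens in only a fraction of order $\eta$ of the blocks, and these blocks must still cover nearly all nodes. This calls for about $k/\eta$ blocks. Also, hash collisions must be confined to a fraction of order $\eta$ of the blocks, which calls for Hadamard words of length about $1/\eta$. The covering requires views with a large multiple of $\log_2(1/\eta)$ bits. Steps 2 and 3 allow such views to be recovered from labels only slightly longer than $\log_2(1/\eta)$.

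\section{Bounds on Tolerance and Redundancy}\label{bounds}
\subsection{Bounds for All Memories}
Let $H$ be the binary entropy function. We use two classical bounds. By Plotkin's bound \cite{plotkin}, among any $2^k$ binary words of length $n'$ there are two at distance at most $\frac{n'}2\cdot\frac{2^k}{2^k-1}$. By the bound of McEliece \textit{et al.} \cite{mrrw}, binary codes of relative distance $\Delta\le1/2$ have asymptotic rate at most $H(1/2-\sqrt{\Delta(1-\Delta)})$. The bounds on $\alpha_m$ and $R$ below are direct consequences of these.

\begin{te}\label{converse}
Fix $\alpha_m>0$ and $0\le\alpha_g\le1$, and put $\eta=1/4-\alpha_m$. If a sequence of memories with $k\to\infty$ tolerates $(\alpha_m,\alpha_g)$, then
\[
\eta\ge0,\qquad \alpha_g\le4\eta,\qquad \liminf R\ge\frac1{H(8\eta^2)} .
\]
For $\eta=0$ the last statement means that $R\to\infty$.
\end{te}
\begin{IEEEproof}
Fix a strategy of the adversary for some number of cycles. The $2^k$ resulting contents, one for each message, are at pairwise distance greater than $2\lfloor\alpha_mn\rfloor$. Otherwise the next register failures could make two of them equal. For the initial contents, Plotkin's bound gives $\eta\ge0$. The second bound, with $\Delta=1/2-2\eta$, gives
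\[
\limsup k/n\le H\bigl(\tfrac12(1-\sqrt{1-16\eta^2})\bigr)\le H(8\eta^2),
\]
and $R\ge n/k$.

To bound $\alpha_g$, follow the reloading wires backward from a register. The path either ends at a gate, which we call the \textit{source} of the register, or enters a loop of registers. The contents of a loop only rotate, so the adversary can clear all loops at the rate of one bit per cycle. After $n$ more cycles, all registers without a source are zero, and they stay zero unless flipped. Let the adversary begin in this way.

If $2G\le\alpha_mn$, the adversary can then, in each cycle, set to zero every register read by a gate. After $n$ more cycles the contents do not depend on the message, a contradiction. Hence $G\to\infty$.

Instead, let the adversary choose the $\lfloor\alpha_gG\rfloor$ gates that are sources of the most registers, and force their outputs to zero in every cycle. After $n$ more cycles, the contents vanish outside a fixed set of
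\[
n'\le n(1-\lfloor\alpha_gG\rfloor/G)=(1-\alpha_g+o(1))n
\]
registers. Plotkin's bound gives $2\alpha_m\le(1-\alpha_g)/2$, that is, $\alpha_g\le4\eta$.
\end{IEEEproof}

Since $H(8\eta^2)=O(\eta^2\log(1/\eta))$, Theorems \ref{main} and \ref{converse} determine both exponents. As $\alpha_m=1/4-\eta$ approaches $1/4$, the least asymptotic redundancy is $\eta^{-2+o(1)}$, the largest tolerable fraction of gate failures is $\eta^{1+o(1)}$, and the two exponents are attained simultaneously.

\subsection{Comparison with the Bit Flipping Memory}
Consider a family of expanders as in (\ref{old}), with $\rho>\gamma$ and length $n\to\infty$. For $0<a\le\alpha$, some set of $an$ variables has at most $(\gamma n/\rho)(1-(1-a)^\rho)+O(1)$ neighbors \cite[Theorem 25]{ss}. If $x=(\rho-1)a\le1$, this implies
\[
3/4+\epsilon\le1-x/2+x^2/6\le1-x/3 .
\]
The value $x=1$ is thus excluded, and $(\rho-1)\alpha\le\frac34(1-4\epsilon)$. With $u=4\epsilon$, the right side of (\ref{old}) is at most
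\[
\frac{3u(1-u^2)}{8(\rho-1)}<\frac{0.145}{\rho-1}.
\]
Moreover $1/4-\epsilon\ge1/\gamma$ \cite[Fact 3.5]{cclo}, so $\gamma\ge5$ and $\rho\ge6$. Condition (\ref{old}) therefore forces $\alpha_m<0.03$, whereas Theorem \ref{main} allows every $\alpha_m<0.25$. In the range where (\ref{old}) applies, the bit flipping memory is far simpler, and we claim no saving over it.

\section{The Independent Failure Model}\label{indep}
The passage to independent failures is the same as in \cite{cv}. Suppose that, in each cycle, registers fail with probability $p_m$ and gates with probability $p_g$, all independently.

\begin{te}
If $p_m<1/4-\eta$ and $p_g<\eta^{1+\xi}/A$, the memory of Theorem \ref{main} fails during the first $L$ cycles with probability at most $2Le^{-2\Delta^2n}$, where $\Delta=\min\{1/4-\eta-p_m,\ \eta^{1+\xi}/A-p_g\}$.
\end{te}
\begin{IEEEproof}
By Hoeffding's inequality, a given cycle exceeds the register budget with probability at most $e^{-2\Delta^2n}$, and the gate budget with probability at most $e^{-2\Delta^2G}\le e^{-2\Delta^2n}$. If no budget is exceeded in $L$ cycles, Theorem \ref{main} applies.
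\end{IEEEproof}
Theorem \ref{converse} concerns adversarial failures only, and no optimality is claimed for this model.

\section{Discussion}\label{disc}
For adversarial failures, the tolerable fraction of register failures has supremum $1/4$, and the exponents of the redundancy and of the gate tolerance near this point are $2$ and $1$. It remains open whether the factors $\eta^{\pm\xi}$ can be replaced by constants or by powers of $\log(1/\eta)$. They come from the enumeration in Step 3 and from the hash length it requires. Redundancy $o(\eta^{-2})$ would give binary codes that beat the Gilbert--Varshamov bound.

Our constants grow very rapidly with $1/\xi$, and Lemma \ref{design} is an existence statement. An explicit wiring with moderate constants would be valuable. Finally, Theorem \ref{converse} confines the tolerable pairs to $4\alpha_m+\alpha_g\le1$, while Theorem \ref{main} covers those with $\alpha_m+(A\alpha_g)^{1/(1+\xi)}<1/4$. We leave the exact boundary open.

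\end{document}
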